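# On the Exponent of Finding Relevant Nash Equilibria in Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, Bruyère, Goeminne and Thomasset introduced three decision problems for turn-based quantitative reachability games with unit-length edges. They ask for a Nash equilibrium that meets given cost thresholds, that attains a given social welfare, or that is Pareto optimal among all plays. All three are NP-hard when the number of players is part of the input. We study how fast they can be solved for a fixed number $k$ of players, on an arena with $n$ vertices and $N$ edges. Under the Strong Exponential Time Hypothesis, for every $k\ge3$ and $\varepsilon>0$, none of them can be solved in time $O(N^{k-1-\varepsilon})$. Two algorithms show that $k-1$ is the right exponent, exactly in one case and asymptotically in the others. The Pareto problem can be solved in time $\tilde O(N^{k-1})$ for every $k\ge4$. All three problems can be solved in time $O(n^{k-1+\varepsilon})$ once $k$ is large enough in terms of $\varepsilon$. The three problems are also W[2]-hard with parameter $k$.

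**Keywords:** games played on graphs · quantitative reachability · Nash equilibria · Pareto optimality · fine-grained complexity

## 1 Introduction

In a *quantitative reachability game*, several players move a token along the edges of a finite graph, and each wants it to enter his own target set after as few steps as possible. Such a game always has a *Nash equilibrium* (NE), but its equilibria can differ widely in quality. Brihaye, Bruyère, Goeminne and Thomasset [5] therefore ask for *relevant* ones: an NE whose costs are below given thresholds (Problem 1), an NE with high social welfare (Problem 2), or an NE whose cost profile is Pareto optimal among all plays (Problem 3).

Their hardness proofs use one player per clause of a Boolean formula. A model of a system, however, typically has few components and many states. For a fixed number $k$ of players the three problems are polynomial, and what matters is the degree of the polynomial. Combining the outcome characterization of [5] with a multicriteria shortest-path algorithm gives time $\tilde O(n^{k-1}N)$ for $n$ vertices and $N$ edges, which is $\tilde O(n^{k+1})$ on dense arenas. This paper shows how far that bound can be improved.

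**Contributions.** The results are gathered in Table 1.

*(i)* Under the Strong Exponential Time Hypothesis (SETH), each of the three problems requires time $N^{k-1-o(1)}$ for every $k\ge3$, even on arenas whose only cycles are self-loops on sinks. The same reductions give W[2]-hardness (Theorem 2).

*(ii)* For every $\varepsilon>0$ and every sufficiently large $k$, the three problems can be solved in time $O(n^{k-1+\varepsilon})$ (Theorem 3). This saves almost a factor $n^2$ on dense arenas. Under SETH, the optimal exponent is thus $k-1+o(1)$ as $k$ grows.

*(iii)* Problem 3 can be solved in time $\tilde O(n^{k-2}N)$ for every $k\ge4$ (Theorem 4). Under SETH, its exponent in $N$ is then exactly $k-1$.

For Problems 1 and 2 we do not determine the exact exponent for any single value of $k$. Result *(ii)* uses fast rectangular matrix multiplication. Its purpose is to show that the lower bound is asymptotically optimal, and it is not a practical algorithm.

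**Table 1.** Relevant NEs in quantitative reachability games.

| | Problems 1 and 2 | Problem 3 |
|---|---|---|
| $k$ in the input [5] | NP-complete | NP-hard, in $\Sigma_2^P$ |
| $k$ as a parameter | W[2]-hard | W[2]-hard |
| Excluded by SETH, $k\ge3$ | $O(N^{k-1-\varepsilon})$ | $O(N^{k-1-\varepsilon})$ |
| Algorithm, $k\ge k_0(\varepsilon)$ | $O(n^{k-1+\varepsilon})$ | $O(n^{k-1+\varepsilon})$ |
| Algorithm, $k\ge4$ | $\tilde O(n^{k-1}N)$ | $\tilde O(n^{k-2}N)$ |

**Related work.** The closest work is [5], from which we take the problems and the characterization of NE outcomes. Its memory bounds for NEs were made independent of the arena by Main [13]. Bhaduri [2] studies Problems 2 and 3 in concurrent games with qualitative objectives. With a separate weight function for each player, related NE problems are NP-complete [1,7], and [1] gives a polynomial algorithm for two players and bounded weights. For subgame perfect equilibria, Problem 1 is PSPACE-complete [4], and its qualitative version can be solved in time exponential only in $k$ [6]. We know of no published lower bound on the exponent of Problems 1–3.

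Regarding techniques, splitting the variables of a formula into groups is the usual route from SETH to polynomial lower bounds [15]. Encoding assignments by residues goes back to [16]. Comparing the plays of two sub-arenas through Pareto optimality is a device used in [8]. Our algorithms build on multicriteria label setting [14], on divide-and-conquer with graph contraction for offline problems [10], and on a theorem of Lotti and Romani [12].

**Structure of the paper.** Section 2 gives the background and the problems. Section 3 presents the lower bounds and Section 4 the algorithms. Both sections explain the main ideas, and the appendices contain the complete proofs.

## 2 Preliminaries and studied problems

**Arena, game and strategies.** An *arena* consists of a set $\Pi=\{1,\dots,k\}$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, and an owner $o(v)\in\Pi$ for each vertex $v$. We write $n=|V|$ and $N=|E|$, so that $n\le N$. A *sink* is a vertex whose only outgoing edge is a self-loop. The arena is *acyclic* if these self-loops are its only cycles.

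A *game* adds target sets $F_1,\dots,F_k\subseteq V$ and an initial vertex $v_0$. A *play* is an infinite path $\rho=\rho_0\rho_1\dots$. Its cost $\mathrm{Cost}_i(\rho)$ for Player $i$ is the least $m$ with $\rho_m\in F_i$, or $+\infty$ if there is none. Cost profiles are ordered componentwise, and $\mathbf 1$ is the all-ones vector.

A *strategy* of Player $i$ chooses a successor after every finite path ending in one of his vertices. A strategy profile is an NE if no player can lower his cost from $v_0$ by changing only his own strategy. The play that a profile produces from $v_0$ is its *outcome*.

**Outcome characterization.** Let $\lambda:V\to\mathbb N\cup\{+\infty\}$. A play $\rho$ is *$\lambda$-consistent* if
$$\mathrm{Cost}_i(\rho_m\rho_{m+1}\dots)\le\lambda(\rho_m)$$
whenever $i=o(\rho_m)$ and $\rho_0\dots\rho_m$ avoids $F_i$.

Let $\mathrm{Val}(v)$ be the least cost that $o(v)$ can guarantee from $v$ against the coalition of the other players. Finite values are smaller than $n$, and $k$ attractor computations give all values in time $O(kN)$.

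**Theorem 1 ([5, Theorem 3] and [3, Theorem 2.1]).** *A play from $v_0$ is the outcome of an NE if and only if it is $\mathrm{Val}$-consistent. An NE exists from every initial vertex.*

**Studied problems.** The *social welfare* of a play is the pair formed by the number of its finite costs and their sum. A pair is better than another if its first component is larger, or if the first components agree and its second component is smaller.

**Problem 1.** Given a game and $y\in(\mathbb N\cup\{+\infty\})^k$, is there an NE with cost profile at most $y$?

**Problem 2.** Given a game and a pair of integers, is there an NE whose social welfare is at least as good as this pair?

**Problem 3.** Given a game, is there an NE whose cost profile is *Pareto optimal*, that is, minimal among the cost profiles of all plays from $v_0$?

**Complexity conventions.** We use the word RAM. When $k$ is fixed, constants may depend on $k$, and $\tilde O$ hides powers of $\log n$. SETH [11] states that for every $\delta>0$ there is a width $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

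**Shared paths.** Our arenas contain many paths of prescribed lengths that leave a common vertex $h$. These paths always share one chain $h=g_0\to g_1\to\cdots$, and a path of length $\ell$ leaves the chain by an edge from $g_{\ell-1}$. Paths entering a common vertex $h$ share a chain symmetrically. The new vertices belong to the owner of $h$ and to no target set. Thus $s$ paths of length at most $\ell$ use at most $s+\ell$ edges.

We end this section with an example that is used again later.

**Example 1.** Let $S_1,\dots,S_{k-1}$ be nonempty subsets of $\{1,\dots,P\}$. The *generator* of $S_1\times\dots\times S_{k-1}$ has vertices $h_0,\dots,h_{k-1}$. For each $j<k$ and $x\in S_j$, it also has a vertex in $F_j$, with a path of length $2x$ from $h_{j-1}$ and a path of length $4(P+1-x)$ to $h_j$. It has $O(kP)$ edges.

A path from $h_0$ to $h_{k-1}$ corresponds to a tuple $x=(x_1,\dots,x_{k-1})$. It visits $F_j$ at time $f_j(x)$ and arrives at time $f_k(x)$, where
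$$f_j(x)=2x_j+\sum_{l<j}(4P+4-2x_l)\quad(j<k),\qquad f_k(x)=\sum_{l<k}(4P+4-2x_l).$$

We claim that $f(x')\le f(x)$ implies $x'=x$. Put $\Delta_j=\sum_{l\le j}(x'_l-x_l)$. The first $k-1$ inequalities read $\Delta_j\le2\Delta_{j-1}$, with $\Delta_0=0$. So no $\Delta_j$ is positive, and once one is negative, all later ones are. The last inequality reads $\Delta_{k-1}\ge0$. Hence all $\Delta_j$ vanish.

Making $h_{k-1}$ a sink in $F_k$ shows that a game can have $\Omega(N^{k-1})$ Pareto optimal cost profiles. ∎

## 3 Lower bounds

### 3.1 Modular formulas

Both reductions start from the same problem. Let $z_1,\dots,z_{k-1}$ be integer unknowns. A *test* is a condition $(z_j\bmod p)\in A$, where $A\subseteq\{0,\dots,p-1\}$. A *modular formula* $\psi$ is a conjunction of clauses, each a nonempty disjunction of tests. Its *size* $|\psi|$ is $k$ plus the sum of the moduli of all its tests. Its *period* $P$ is the least common multiple of these moduli.

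### 3.2 Reductions

There are $P^{k-1}$ assignments to consider. To obtain the exponent $k-1$, the arena must have size almost linear in $P$.

**Proposition 1.** *Let $k\ge3$. From a modular formula $\psi$ with $k-1$ unknowns and period $P$, one can build in time $P\cdot|\psi|^{O(1)}$ an acyclic $k$-player game that has an NE with a Pareto optimal cost profile if and only if $\psi$ is satisfiable.*

The equilibria of this game run through a generator of all assignments. A second part of the arena, which no equilibrium enters, generates the assignments that falsify some clause and finishes one step earlier.

**Proposition 2.** *Under the same hypotheses and within the same time, one can build an acyclic $k$-player game and an integer $Y$ such that:*

- *some NE outcome visits all target sets if and only if $\psi$ is satisfiable;*
- *every such outcome has all its costs at most $Y$.*

Here the formula must be checked by the equilibrium condition alone. An assignment is stored in the differences between the costs of the players. Before it visits any target, the play repeatedly announces how long some player still has to wait. That player can deviate profitably if the announcement is too small, but nobody objects to an announcement that is too large.

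We therefore delay the play by a small fraction of each announcement. The lengths are balanced so that truthful announcements give almost the same total duration for *every* assignment. A single deadline then forces all announcements to be nearly truthful.

### 3.3 Results

**Theorem 2.** *The following hold for each of Problems 1, 2 and 3, even on acyclic arenas.*

- *Unless SETH fails, there are no $k\ge3$ and $\varepsilon>0$ for which the $k$-player problem can be solved in time $O(N^{k-1-\varepsilon})$.*
- *The problem is W[2]-hard when parameterized by $k$.*

Since $n\le N$, time $O(n^{k-1-\varepsilon})$ is excluded as well.

## 4 Solving decision problems

In this section $k$ is fixed, and $\lambda$ is either $\mathrm{Val}$ or the constant $+\infty$.

### 4.1 Fronts

For $I\subseteq\Pi$, replace the target set of every player outside $I$ by $V$. These players then pay $0$ and impose no constraint. The *front* $M^\lambda_I(v)$ is the set of minimal cost profiles of $\lambda$-consistent plays from $v$ in this game. We omit $\lambda$ when it is clear. Note that $M_\emptyset(v)=\{0\}$.

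Lowering a cost profile cannot worsen its social welfare. By Theorem 1, Problems 1 and 2 are therefore solved by scanning $M^{\mathrm{Val}}_\Pi(v_0)$. Problem 3 asks whether $M^{\mathrm{Val}}_\Pi(v_0)$ meets $M^{+\infty}_\Pi(v_0)$.

Fronts are computed backwards. Fix $I\neq\emptyset$, let $F_I=\bigcup_{i\in I}F_i$, and let $\mathbf 1_I$ be the indicator vector of $I$. A *state* is a pair $(v,t)$ of a vertex and a vector. It is *feasible* if it has a *derivation* by the following rules.

- If $u\in F_I$ and $t\in M_I(u)$, then $(u,t)$ is feasible. We call it a *source*.
- If $(v',t')$ is feasible, $(v,v')\in E$, $v\notin F_I$, and $t=t'+\mathbf 1_I$ satisfies $t_{o(v)}\le\lambda(v)$, then $(v,t)$ is feasible.

A feasible state is *minimal* if no smaller vector is feasible at the same vertex.

**Lemma 1.**

1. *If $v\in F_i$ and $i\in I$, then $M_I(v)=M_{I\setminus\{i\}}(v)$. If $v\notin F_I$, then $M_I(v)$ consists of the vectors of the minimal states at $v$. If there are none, it consists of the vector that is $+\infty$ on $I$ and $0$ elsewhere.*
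2. *A derivation of a minimal state uses only minimal states and repeats no vertex. Finite entries in $M_I(v)$ are at most $|I|n$, and $|M_I(v)|=O(n^{|I|-1})$.*
3. *For $p\ge1$, all fronts $M_I(v)$ with $|I|\le p$ can be computed in time $\tilde O(n^{p-1}N)$.*

### 4.2 Algorithms

By Example 1, a single front can have about $n^{|I|-1}$ elements. We show that it can be computed in almost that time, without computing the fronts of all other vertices.

**Proposition 3.** *For every $\varepsilon>0$ there is $p_0$ such that the following holds whenever $|I|=p\ge p_0$. Given the fronts $M_I(u)$ for $u\in F_I$ and a vertex $v_*$, one can compute $M_I(v_*)$ in time $O(n^{p-1+\varepsilon})$.*

The differences between coordinates do not change along a derivation. Derivations with close differences behave alike, except at vertices where the constraint $t_{o(v)}\le\lambda(v)$ is almost an equality. At such a vertex one coordinate is almost fixed, so the minimal states form an antichain in one dimension fewer. On average, a group of close derivations thus depends on very few vertices.

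These vertices are not known in advance, and some groups have many more of them than the average. We discover them by trial and error, and we handle the uneven distribution by rectangular matrix multiplication.

Problem 3 allows a more direct method. A Pareto optimal play reaches its first target by a shortest path, so the time at which it visits each earlier vertex is known. What remains is a large family of reachability questions, indexed by an antichain, which can be answered together.

### 4.3 Results

**Theorem 3.** *For every $\varepsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, Problems 1, 2 and 3 can be solved deterministically in time $O(n^{k-1+\varepsilon})$.*

**Theorem 4.** *For every fixed $k\ge4$, Problem 3 can be solved deterministically in time $\tilde O(n^{k-2}N)$, and hence in time $\tilde O(N^{k-1})$.*

## References

1. Almagor, S., Alur, R., Bansal, S.: Equilibria in quantitative concurrent games. arXiv:1809.10503 (2018)
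2. Bhaduri, P.: The complexity of pure strategy relevant equilibria in concurrent games. arXiv:2505.07501 (2025)
3. Brihaye, T., Bruyère, V., De Pril, J., Gimbert, H.: On (subgame perfect) secure equilibrium in quantitative reachability games. arXiv:1205.6346 (2012)
4. Brihaye, T., Bruyère, V., Goeminne, A., Raskin, J.-F., van den Bogaard, M.: The complexity of subgame perfect equilibria in quantitative reachability games. Log. Methods Comput. Sci. 16(4) (2020)
5. Brihaye, T., Bruyère, V., Goeminne, A., Thomasset, N.: On relevant equilibria in reachability games. arXiv:1907.05481 (2019), whose numbering we follow. Journal version: J. Comput. Syst. Sci. 119, 211–230 (2021)
6. Brihaye, T., Goeminne, A.: On subgame perfect equilibria in turn-based reachability timed games. arXiv:2006.10491 (2020)
7. Bruyère, V., Grandmont, C., Raskin, J.-F.: As soon as possible but rationally. CONCUR 2024. arXiv:2403.00399
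8. Bruyère, V., Raskin, J.-F., Tamines, C.: Pareto-rational verification. CONCUR 2022. arXiv:2202.13485
9. Cygan, M., et al.: Parameterized Algorithms. Springer (2015)
10. Eppstein, D.: Offline algorithms for dynamic minimum spanning tree problems. J. Algorithms 17 (1994)
11. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62 (2001)
12. Lotti, G., Romani, F.: On the asymptotic complexity of rectangular matrix multiplication. Theor. Comput. Sci. 23, 171–185 (1983)
13. Main, J.C.A.: Arena-independent memory bounds for Nash equilibria in reachability games. STACS 2024. arXiv:2310.02142
14. Martins, E.Q.V.: On a multicriteria shortest path problem. Eur. J. Oper. Res. 16 (1984)
15. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. SODA 2010
16. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. STOC 1973
17. Willard, D.E., Lueker, G.S.: Adding range restriction capability to dynamic data structures. J. ACM 32 (1985)

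## A Complements to Section 3

### A.1 Proof of Proposition 1

We identify assignments with tuples in $\{1,\dots,P\}^{k-1}$. The assignments that falsify a given clause form a product set. Take a *main generator* of all assignments, and a *clause generator* for each of these product sets that is nonempty (Example 1). Add vertices $v_0,w,g$ and sinks $s,\top,\bot$, connected as follows.

- From $v_0$ there is a path of length 2 to the entry of the main generator, and an edge to $w$.
- From $w$ there are edges to $s$ and to the entries of the clause generators.
- The exit of the main generator has an edge to $g$, and $g$ has edges to $\top$ and $\bot$.
- The exit of each clause generator has an edge to $\top$.

Player 1 owns $v_0$ and $g$, and Player $k$ owns all other vertices. The sets $F_1,\dots,F_{k-1}$ are given by the generators, and $F_k=\{s,\top\}$.

We have $\mathrm{Val}(v_0)=2P+2$ and $\mathrm{Val}(w)=1$. A play ending in $s$ violates the constraint at $v_0$, and a play through a clause generator violates the constraint at $w$. A play ending in $\bot$ is not Pareto optimal, since it could end in $\top$ instead.

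It remains to consider the plays $\rho_x$ that follow a tuple $x$ in the main generator and end in $\top$. Each of them is an NE outcome. Indeed, Player 1 pays at most $2P+2$ and has visited his target set before $g$. The vertices of Player $k$ before $g$ have value $+\infty$, because Player 1 can move to $\bot$.

The cost profile of $\rho_x$ is $f(x)+(2,\dots,2,4)$. It is finite, so only a play ending in $\top$ can improve on it. By Example 1, no $\rho_{x'}$ does. A play following $x'$ in a clause generator has profile $f(x')+(2,\dots,2,3)$. As $f_k$ takes even values, this play improves on $\rho_x$ if and only if $f(x')\le f(x)$, that is, $x'=x$.

Hence $\rho_x$ is Pareto optimal if and only if $x$ falsifies no clause. Each generator has $O(kP)$ edges, which gives the time bound. ∎

### A.2 Proof of Proposition 2

**Parameters.** List the tests of $\psi$ clause by clause, and let $R$ be twice their number. Write the $e$-th test as $(z_{j(e)}\bmod p(e))\in A(e)$. Define a sequence of players by
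$$i_0=k,\qquad i_{2e-1}=j(e)+1,\qquad i_{2e}=j(e).$$
Put $q=1+1/R$ and $\delta(b)=1+\lceil b/R\rceil$. For $j\in\Pi$, let
$$W_j=1+\frac1R\sum_{1\le m\le R,\ i_m\ge j}q^{m-1}.$$
Since $\sum_{m=1}^Rq^{m-1}=R(q^R-1)<2R$, we have $1\le W_k\le\dots\le W_1<3$. Finally, let
$$D=2R(3k+4R+1)+1,\qquad X=DP,$$
$$\Phi=W_1+2W_k+(X+1)\sum_{j=2}^kW_j,\qquad Y=\lceil\Phi\rceil+3k+4R.$$

For a word $b=b_1\dots b_R$ over $\{1,\dots,Y\}$, put
$$\mu_e=b_{2e-1}-b_{2e}-\delta(b_{2e}).$$
The word is *accepted* if every $\mu_e$ is a multiple of $D$ and every clause contains a test $e$ with $((\mu_e/D)\bmod p(e))\in A(e)$.

The accepted words are recognized by a partial deterministic automaton with layers $0,\dots,R$, with a single state in each of the layers $0$ and $R$. A state records whether the current clause is already satisfied. In layer $2e-1$ it also records $b_{2e-1}$ modulo $Dp(e)$. There are $|\psi|^{O(1)}$ states.

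**The arena.** There are sinks $\top,\bot,\mathit{out}_1,\dots,\mathit{out}_k$. The first part of the arena follows the automaton.

- Each automaton state is a vertex with an edge to $\bot$. A state in layer $m<R$ belongs to a player other than $i_m$ and $i_{m+1}$, which is possible since $k\ge3$. The final state is called $h_0$ and belongs to Player $k\neq i_R$.
- Each transition from layer $m-1$ to layer $m$ with letter $b$ is a *check vertex* of Player $i_m$. It has a path of length $\delta(b)-1$ from its source state, an edge to its destination state, and a path of length $b$ to $\mathit{out}_{i_m}$.
- The initial vertex $v_0$ belongs to Player $k$. It has an edge to the initial state and a path of length $Y$ to $\mathit{out}_k$.

The second part has vertices $h_1,\dots,h_{k-1}$ and $g$. For $j<k$ and $x\in\{1,\dots,X\}$, it also has a vertex $(j,x)$, with a path of length
$$\alpha_j(x)=\Big\lceil\frac{W_{j+1}}{W_j}(X+1-x)\Big\rceil\in\{1,\dots,X\}$$
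from $h_{j-1}$ and a path of length $x$ to $h_j$. There are edges from $h_{k-1}$ to $g$, and from $g$ to $\top$ and $\bot$. Player 1 owns $g$, and Player $k$ owns the rest of this part and the sinks.

The target sets are $F_j=\{\mathit{out}_j\}\cup\{(j,x):1\le x\le X\}$ for $j<k$, and $F_k=\{\mathit{out}_k,\top\}$.

Paths are shared at the automaton states, at the vertices $h_j$ and at the sinks. The arena therefore has $Y\cdot|\psi|^{O(1)}=P\cdot|\psi|^{O(1)}$ edges. The $W_j$ are rationals of polynomial bit length, so the construction takes the stated time.

**Values.** A check vertex with letter $b$ has value $b$, because its destination state belongs to another player, who can move to $\bot$. Likewise $\mathrm{Val}(v_0)=Y$.

A state in layer $m<R$ and its outgoing chain have value $+\infty$, because the next check vertex belongs to another player, who can move towards his own sink. The vertices of Player $k$ from $h_0$ to $h_{k-1}$ have value $+\infty$ because of $g$. At $g$, Player 1 has already visited his target set.

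**Plays visiting all target sets.** These are the plays ending in $\top$. Such a play is given by an accepted word $b$ and a tuple $x\in\{1,\dots,X\}^{k-1}$.

Let $t_j$ be the time from the last check vertex to $F_j$, and let $\gamma_j=t_{j+1}-t_j$. Then
$$t_1=1+\alpha_1(x_1),\qquad\gamma_j=x_j+\alpha_{j+1}(x_{j+1})\ \ (j\le k-2),\qquad\gamma_{k-1}=x_{k-1}+2.\tag{1}$$
Let $r_m=\sum_{l>m}\delta(b_l)$. This is the time from the $m$-th check vertex to the last one, where $v_0$ counts as number $0$. For $1\le m\le R$, define the *slack*
$$s_m=b_m-r_m-t_{i_m}.$$
By Theorem 1 and the values found above, the play is an NE outcome if and only if
$$s_1,\dots,s_R\ge0\quad\text{and}\quad r_0+t_k\le Y.\tag{2}$$
Its largest cost is $r_0+t_k$, so the second item of the proposition follows.

**Two identities.** The following computations hold for every $x$ and every sequence $b$ of $R$ positive integers. First, $r_{2e-1}-r_{2e}=\delta(b_{2e})$ gives
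$$\mu_e=\gamma_{j(e)}+s_{2e-1}-s_{2e}.\tag{3}$$

Next, write $\delta(b_m)=b_m/R+\theta_m$ with $1\le\theta_m<2$. Then
$$r_{m-1}=q\,r_m+(t_{i_m}+s_m)/R+\theta_m,\qquad r_R=0.$$
Unfolding this recurrence gives
$$r_0+t_k=\Big(t_k+\frac1R\sum_mq^{m-1}t_{i_m}\Big)+\frac1R\sum_mq^{m-1}s_m+\sum_mq^{m-1}\theta_m.$$
The last sum lies in $[0,4R]$. By the definition of the $W_j$ and by (1), the term in parentheses equals
$$W_1t_1+\sum_{j<k}W_{j+1}\gamma_j=W_1+2W_k+\sum_{j<k}\big(W_j\alpha_j(x_j)+W_{j+1}x_j\big).$$
The $j$-th summand on the right exceeds $W_{j+1}(X+1)$ by an amount in $[0,3]$. Hence
$$r_0+t_k=\Phi+\frac1R\sum_mq^{m-1}s_m+\xi\qquad\text{with }0\le\xi\le3k+4R.\tag{4}$$

**($\Rightarrow$)** Suppose that $b$ is accepted and that (2) holds. By (4),
$$0\le s_m\le R(Y-\Phi)<D/2\qquad\text{for all }m.$$
By (3), we get $|\mu_e-\gamma_{j(e)}|<D/2$. Let $z_j$ be an integer nearest to $\gamma_j/D$. Since $\mu_e$ is a multiple of $D$, we have $\mu_e/D=z_{j(e)}$ for every $e$. As $b$ is accepted, $z$ satisfies $\psi$.

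**($\Leftarrow$)** Suppose that $z$ satisfies $\psi$. Using (1), choose $x_{k-1},\dots,x_1$, in this order, so that $\gamma_j\equiv Dz_j\pmod X$ for all $j$. Then define $b_R,\dots,b_1$, in this order, by $b_m=r_m+t_{i_m}$.

All slacks are zero, so (4) gives $r_0+t_k\le Y$. In particular $1\le b_m\le Y$ for all $m$. By (3), $\mu_e\equiv Dz_{j(e)}\pmod{DP}$, so $b$ is accepted. The play given by $b$ and $x$ satisfies (2). ∎

### A.3 Proof of Theorem 2

Proposition 1 reduces the satisfiability of modular formulas to Problem 3. Proposition 2 reduces it to Problem 1 with threshold $Y\mathbf 1$, and to Problem 2 with threshold $(k,kY)$.

For the first item, let $\varphi$ be a CNF formula with $\nu$ variables. Split the variables into $k-1$ groups of size at most $\nu'=\lceil\nu/(k-1)\rceil$. Take the first primes $p_1,\dots,p_\ell$, where $\ell$ is least such that $\sum_h\lfloor\log_2p_h\rfloor\ge\nu'$. Then $\ell=o(\nu)$, $p_\ell=\nu^{O(1)}$, and
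$$p_1\cdots p_\ell\le p_\ell\,2^{\nu'+\ell}=2^{\nu/(k-1)+o(\nu)}.$$

Represent each variable of group $j$ by its own bit, taken among the $\lfloor\log_2p_h\rfloor$ lowest bits of the residues $z_j\bmod p_h$. Every tuple $z$ defines a Boolean assignment, and by the Chinese remainder theorem every assignment arises. Each literal becomes a test, so $\varphi$ becomes an equisatisfiable modular formula of polynomial size.

The resulting game is built in time $2^{\nu/(k-1)+o(\nu)}|\varphi|^{O(1)}$, which also bounds $N$. An $O(N^{k-1-\varepsilon})$ algorithm would therefore decide $\varphi$ in time $2^{c\nu}|\varphi|^{O(1)}$, for some $c<1$ independent of the clause width. This contradicts SETH.

For the second item, a family of subsets of $\{0,\dots,p-1\}$ has a hitting set of size at most $k-1$ if and only if
$$\bigwedge_{A}\ \bigvee_{j<k}\ (z_j\bmod p)\in A$$
is satisfiable, where $A$ ranges over the family. The period is $p$, so both reductions are polynomial. Hitting Set is W[2]-hard with the solution size as parameter [9]. ∎

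## B Complements to Section 4

We use two known tools.

- In fixed dimension, one can maintain a set of vectors under insertions, and test whether it contains a vector below a given one, in polylogarithmic time per operation [17]. In particular, the minimal elements of a set can be extracted in almost linear time.
- For every $\eta>0$ there is an integer $K$ such that a $b\times b$ matrix and a $b\times b^K$ matrix can be multiplied with $O(b^{K+1+\eta})$ arithmetic operations [12]. Hence, for $Z\ge b^K$, the Boolean product of a $b\times b$ matrix and a $b\times Z$ matrix takes time $\tilde O(b^{1+\eta}Z)$.

### B.1 Proof of Lemma 1

*Item 1.* A player whose target set contains the first vertex pays $0$ and imposes no constraint. This gives the first assertion.

Every feasible state $(v,t)$ comes from a consistent play from $v$ with profile $t$. Conversely, take a consistent play from $v$ that first meets $F_I$ at $u$. Replace its suffix from $u$ by a consistent one whose profile is in $M_I(u)$ and is no larger. All constraints are upper bounds, so the new play is consistent, and its profile is feasible at $v$. If no consistent play meets $F_I$, a consistent play still exists by Theorem 1, and its costs on $I$ are infinite.

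*Item 2.* Replacing a state of a derivation by a smaller feasible one preserves all later constraints and lowers the final vector. So all states in the derivation of a minimal state are minimal. A source has a zero coordinate in $I$, so the vectors strictly increase along the derivation, and no vertex can repeat.

The bound $|I|n$ follows by induction on $|I|$. Two distinct vectors of an antichain cannot agree on $|I|-1$ of the coordinates in $I$, which bounds $|M_I(v)|$.

*Item 3.* Treat the sets $I$ by increasing size, so that the sources are known by Item 1. As in [14], put them in a priority queue ordered lexicographically by vector. Repeatedly extract a least state $(v,t)$. Drop it if a vector already kept at $v$ is at most $t$. Otherwise keep it and insert the states derived from it in one step.

Both derivation and componentwise increase raise the lexicographic order. By Item 2, exactly the minimal states are kept. Each edge is thus used $O(n^{|I|-1})$ times, at polylogarithmic cost. ∎

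### B.2 Proof of Proposition 3

Assume $\varepsilon\le1$ and let $\eta=\varepsilon/7$. Take $K$ from the theorem of Lotti and Romani, and choose $p_0$ with $\eta(p_0-1)\ge4K+9$. Put
$$B=\lceil n^\eta\rceil,\qquad Z=\lceil B^{p-1}/n^3\rceil\ge n^{4K+6}.$$

**Normalization.** Assume $I=\{1,\dots,p\}$, drop the other coordinates, and write $F=F_I$. For $v\notin F$ owned by a player outside $I$, reset $o(v)=1$ and $\lambda(v)=+\infty$. For $u\in F$, reset $o(u)$ to some $i\in I$ with $u\in F_i$, and set $\lambda(u)=0$. Feasibility is unchanged, and all sources at $u$ have $t_{o(u)}=0$.

We may assume that $v_*\notin F$ and $\lambda(v_*)=+\infty$. Otherwise add such a vertex in front of $v_*$, and subtract $\mathbf 1$ from the result.

Replace the entries $+\infty$ of the sources by $(p+1)n$. This number exceeds every finite label, so the same derivations remain valid. The first sentence of Lemma 1(2) still holds, with the same proof. Along a derivation without repeated vertices, an entry stands for $+\infty$ exactly when it is at least $(p+1)n$, and this decoding is monotone. It therefore suffices to find the minimal states at $v_*$ in the modified system, decode them, and take minimal elements again. All minimal states now have entries in $[0,T]$, where $T=(p+2)n$.

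**Lines and blocks.** The *line* of a state $(v,t)$ is $L=t-t_1\mathbf 1$. It is constant along a derivation. Cover the set $\{0\}\times[-T,T]^{p-1}$ of possible lines by disjoint $(p-1)$-dimensional cubes of side $B$, called *blocks*. Their number is $\beta=\Theta((n/B)^{p-1})$. Split each block into $n^3$ *batches* of at most $Z$ lines.

**Nodes and cells.** Fix a block $Q$. A *node* is a pair $(v,r)$ with $0\le r\le T$. It represents the states $(v,L+r\mathbf 1)$ with $L\in Q$. There is an *arc* from $(v',r)$ to $(v,r+1)$ if $(v,v')\in E$ and $v\notin F$.

The node $(v,r)$ is *free* if $v\notin F$ and $L_{o(v)}+r\le\lambda(v)$ for all $L\in Q$. At any other node, $\lambda(v)$ is finite and every feasible state satisfies
$$\lambda(v)-B<t_{o(v)}\le\lambda(v).$$
For each non-free node $(v,r)$ and each integer $a$ in this range, the *cell* $(Q,v,r,a)$ is the set of states of the node with $t_{o(v)}=a$. A block has $O(n^3)$ cells. Two states of a cell differ by less than $B$ in every coordinate.

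A cell *feeds* a node if there is a nonempty path of arcs from the node of the cell to that node whose inner nodes are all free.

**Active cells.** The algorithm maintains a growing set of *seen* cells. Each seen cell holds one of its feasible states $(v,w)$ as a *witness*. Its *position* is the vector $(\lfloor w_j/B\rfloor)_{j\ne o(v)}$. Initially, the seen cells are those that contain a source.

A seen cell with position $\pi$ is *discarded* if some seen cell, from any block, has the same $v$, the same $a$, and position $\pi-h\mathbf 1$ for an integer $h\ge2$. The other seen cells are *active*.

*Claim 1. A discarded cell contains no minimal state.*

Let $w$ be the vector of its witness, and $w'$ that of the cell that discards it. Every state $(v,t)$ of the discarded cell has $t_{o(v)}=w'_{o(v)}$, and $t_j>w_j-B>w'_j$ for $j\ne o(v)$. As $(v,w')$ is feasible, the claim follows.

*Claim 2. At any time there are $O(B^3\beta)$ active cells in total.*

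There are at most $nB$ pairs $(v,a)$. Fix one. The possible positions form a grid of dimension $p-1$ and side $O(n/B)$. This grid is covered by $O((n/B)^{p-2})$ diagonals of direction $\mathbf 1$, and active cells occupy at most two positions on each diagonal.

A position confines every coordinate of the witness to an interval of $B$ integers. This leaves at most $B$ choices for $r=w_1$, and $O(1)$ choices for the block of $w-w_1\mathbf 1$. The total is
$$O\big(nB\cdot(n/B)^{p-2}\cdot B\big)=O(B^3\beta).$$

**The algorithm.** The algorithm works in rounds. A round begins by determining the active cells. Then every block that has an unfinished batch $\mathcal L$ makes one *attempt* on one such batch.

For each cell $C=(Q,v,r,a)$ of the block, define $S_C\subseteq\mathcal L$ by induction on $r$. A line $L\in\mathcal L$ belongs to $S_C$ if $L_{o(v)}+r=a$ and one of the following holds:

- $(v,L+r\mathbf 1)$ is a source;
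- $L\in S_{C'}$ for some active cell $C'$ of the block that feeds $(v,r)$.

By induction, $(v,L+r\mathbf 1)$ is feasible whenever $L\in S_C$.

The attempt computes $S_C$ for the active cells only. It then tests whether $S_C\ne\emptyset$ for some unseen cell $C$.

- If so, the attempt *fails*. One such cell becomes seen, with a witness taken from $S_C$.
- Otherwise the attempt *succeeds*, and the batch is finished. For every active cell $C$ that feeds a node $(v_*,r)$, take the least such $r$ and output $L+r\mathbf 1$ for all $L\in S_C$.

When all batches are finished, the algorithm returns the minimal vectors among those output. Each attempt finishes a batch or makes a new cell of its block seen. Hence there are $O(n^3)$ rounds.

**Correctness.** All nodes of $v_*$ are free, so every output vector is feasible at $v_*$.

Conversely, let $(v_*,t)$ be minimal. Its derivation consists of minimal states on one line $L$. Consider the successful attempt on the batch of $L$. Let $C_1,\dots,C_h$ be the cells containing the states of the derivation that lie at non-free nodes, in order. By Claim 1, none of them is discarded.

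The cell $C_1$ contains the source, so it is active and $L\in S_{C_1}$. Suppose that $j<h$, that $C_j$ is active and that $L\in S_{C_j}$. Then $C_j$ feeds the node of $C_{j+1}$, so $L\in S_{C_{j+1}}$. Since the attempt succeeds, $C_{j+1}$ is seen, and hence active.

Finally, $C_h$ feeds $(v_*,t_1)$. So some vector $L+r\mathbf 1$ with $r\le t_1$ is output. By minimality, this vector is $t$.

**Running time.** Consider an attempt in a block with $\tau$ active cells. The feeding relation is computed in time $O(n^6)$.

To compute the sets $S_C$, order the active cells by $r$ and store the sets as Boolean rows of length $Z$. Solve the first half recursively. Add its contributions to the second half by one Boolean product with the feeding matrix, and then solve the second half recursively. At a single cell, add the sources and apply the condition $L_{o(v)}+r=a$. As $\tau=O(n^3)$, we have $Z\ge\tau^K$ for large $n$. The recursion therefore costs $\tilde O(\tau^{1+\eta}Z)$, which is $\tilde O(n^{3\eta}\tau Z)$.

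For the test, list the values $\{L_i:L\in S_{C'}\}$ for every active $C'$ and every coordinate $i$, with one representative line per value. This takes time $\tilde O(\tau Z)$. An unseen cell $(Q,v,r,a)$ contains no source. So its set is nonempty exactly when $a-r$ is listed in coordinate $o(v)$ for an active cell feeding $(v,r)$. All unseen cells are checked in time $O(n^6)$. The attempt outputs at most $\tau Z$ vectors.

The active cells of a round are found by sorting the $O(n^3\beta)$ seen cells. By Claim 2 and $Z\ge n^6$, a round costs $\tilde O(n^{3\eta}B^3\beta Z)$. The total, including the extraction of minimal elements, is
$$\tilde O\big(n^3\cdot n^{3\eta}B^3\cdot(n/B)^{p-1}\cdot B^{p-1}/n^3\big)=\tilde O(n^{p-1+6\eta})\subseteq O(n^{p-1+\varepsilon}).$$
∎

### B.3 Proof of Theorem 3

Let $k>p_0$, and proceed as follows for both choices of $\lambda$. At each step the sources are known by Lemma 1(1).

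1. Compute all fronts with $|I|\le k-2$ by Lemma 1(3). This takes time $\tilde O(n^{k-3}N)\subseteq\tilde O(n^{k-1})$.
2. Compute all fronts with $|I|=k-1$ by $kn$ applications of Proposition 3, each in time $O(n^{k-2+\varepsilon})$.
3. Compute $M_\Pi(v_0)$ by one more application, in time $O(n^{k-1+\varepsilon})$.

The two resulting fronts have size $O(n^{k-1})$, and they decide the three problems as explained in Section 4.1. ∎

### B.4 Proof of Theorem 4

Let $F=F_\Pi$. Lemma 1 gives $M^{\mathrm{Val}}_\Pi(u)$ and $M^{+\infty}_\Pi(u)$ for all $u\in F$ in time $\tilde O(n^{k-2}N)$. Each of these fronts has $O(n^{k-2})$ elements. If $v_0\in F$, we are done. If $F$ is unreachable, all plays from $v_0$ have the same profile and the answer is positive. We now exclude these two cases.

**Candidates.** Delete the edges leaving $F$, and keep the vertices that remain reachable from $v_0$. Let $d(v)$ be the distance from $v_0$ in this graph. Let $H$ be its subgraph formed by the edges $(v,v')$ with $d(v')=d(v)+1$.

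The Pareto optimal profiles are the minimal elements among the $O(n^{k-1})$ vectors $d(u)\mathbf 1+t$, where $u\in F$ is a vertex of $H$ and $t\in M^{+\infty}_\Pi(u)$. A *candidate* is a pair $(u,c)$ such that $c$ is Pareto optimal and $c=d(u)\mathbf 1+t$ for some $t\in M^{\mathrm{Val}}_\Pi(u)$. All candidates can be listed in time $\tilde O(n^{k-1})$.

Put $\mu(v)=d(v)+\mathrm{Val}(v)$ for $v\notin F$. We claim that the answer is positive if and only if, for some candidate $(u,c)$, there is a path in $H$ from $v_0$ to $u$ with
$$c_{o(v)}\le\mu(v)\quad\text{for all its vertices }v\ne u.\tag{5}$$

Such a path, followed by a consistent play from $u$ with profile $c-d(u)\mathbf 1$, is $\mathrm{Val}$-consistent and has profile $c$. Conversely, let $u$ be the first vertex of $F$ on a Pareto optimal NE outcome. The prefix up to $u$ has length $d(u)$, since otherwise all finite costs could be lowered. So this prefix is a path of $H$, and consistency gives (5). By Pareto optimality, the profile of the suffix is in $M^{\mathrm{Val}}_\Pi(u)$. This proves the claim.

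**From candidates to points.** We treat the candidates with $u\in F_1$, for which $c_1=d(u)$. The other players are treated symmetrically.

For $u\in F$, reset $o(u)=1$ and put $\mu(u)=d(u)$. Number the vertices of $H$ from $1$ by nondecreasing $\mu$, placing those of $F$ first in case of a tie. We identify vertices with their numbers. Append at least one isolated vertex with $\mu=+\infty$, so that the number $n'$ of vertices is a power of two and $n'\le2n$.

Map each candidate $(u,c)$ to the point $a\in\{1,\dots,n'\}^k$ given by
$$a_1=u,\qquad a_i=\min\{v:\mu(v)\ge c_i\}\quad(i\ge2).$$
Condition (5) now says that $a_1$ is reachable from $v_0$ using only vertices $v$ with $v\ge a_{o(v)}$.

No two of these points satisfy $a_i<a'_i$ for all $i$. Indeed, this would give $c_1\le c'_1$ and $c_i<c'_i$ for $i\ge2$, although $c$ and $c'$ are both Pareto optimal.

**Answering all questions together.** Split $\{1,\dots,n'\}^k$ recursively into $2^k$ cubes of half the side, exploring only the cubes that contain a point. For a cube $Q=J_1\times\dots\times J_k$ of side $b$, let
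$$T_Q=\{v_0\}\cup J_1\cup\dots\cup J_k.$$
This set has $O(b)$ vertices. A vertex $v\notin T_Q$ satisfies $v\ge a_{o(v)}$ either for all $a\in Q$ or for none. In the first case we call it *open* for $Q$.

Let $H_Q$ be the graph on $T_Q$ that has an edge $(v,v')$ whenever $H$ has a path from $v$ to $v'$ whose inner vertices are all open for $Q$. For the initial cube, this is $H$.

For a subcube $Q'$ we have $T_{Q'}\subseteq T_Q$, and the vertices outside $T_Q$ keep their status. So $H_{Q'}$ is obtained from $H_Q$ by a transitive closure through the vertices of $T_Q\setminus T_{Q'}$ that are open for $Q'$. This takes time $O(b^3)$. When $Q=\{a\}$, the graph $H_Q$ has constant size and contains $v_0$ and $a_1$. Restricting it to the vertices with $v\ge a_{o(v)}$ answers the question for $a$.

Two cubes of side $b$ that differ by a nonzero multiple of $b\mathbf 1$ cannot both contain a point. Hence at most $k(n'/b)^{k-1}$ cubes of side $b$ are explored. Since $k\ge4$, all transitive closures together cost
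$$\sum_{b=1,2,4,\dots,n'}O\big((n'/b)^{k-1}b^3\big)=O(n^{k-1}\log n).$$
Distributing the points among the cubes takes the same time. As $n\le N$, the total is $\tilde O(n^{k-2}N)$. ∎
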